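# How uneven can the hidden space be? The critical doubling constant for metric recovery from perturbed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network model of Parthasarathy, Sivakoff, Tian and Wang, $n$ points are sampled from an $L$-doubling measure on a compact geodesic space. Their $r$-neighborhood graph is observed after edges are deleted with probability $p\le 1/4$ and inserted with probability $q\le 1/8$. Every ball of radius $r/2$ has mass at least $s=K\ln n/n$. We ask how large $L$ can be if the shortest path metric is to be recovered within a constant factor.

Suppose that $K$ exceeds an absolute constant and that $q$ exceeds $Ks$ by a power of $n$. For $L\gg K/\sqrt q$ we construct one-dimensional spaces on which every estimator fails, even one that knows the space. Conversely, an exhaustive-search procedure that knows only $q$ and $L$ achieves factor $5$ when $L\le cK/(\Lambda\sqrt q)$. Here $\Lambda=O(\ln K)$ always. If $K\le e^{O(\sqrt{\ln n})}$ or $q\le K^{-\Omega(1)}$, then $\Lambda=O(1)$ and the two bounds match up to a constant. A second example shows that, for fixed $K$ and $q$, a large enough constant $L$ already forces a factor of $\Omega(\sqrt{n/\ln n})$.

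## 1 Introduction

Many networks are modeled by placing their nodes in a hidden space and linking nodes that are close. Real populations are spread unevenly, with crowded regions next to nearly empty ones. A useful theory of denoising should say how much unevenness it can tolerate.

Parthasarathy, Sivakoff, Tian and Wang [1] proposed a model in which this question is precise. The true graph $G^*$ is the $r$-neighborhood graph of $n$ samples from a measure with doubling constant $L$, and each ball of radius $r/2$ has mass at least $s$. Edges are then deleted with probability $p$ and inserted with probability $q$. They proved that thresholding the Jaccard index recovers the metric of $G^*$ within a factor of $2$. Their range of admissible thresholds is empty unless $L=O(1/\sqrt q)$. It is natural to ask whether this restriction belongs to the Jaccard index or to the problem.

**Our work.** We determine the restriction on $L$ that belongs to the problem. Assume $p\le1/4$ and $q\le1/8$, as in [1], and put $K=sn/\ln n$ and $\xi=q/(Ks)$. For the positive results, $K$ must exceed an absolute constant and $q$ must be known.

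* If $\xi$ is below a small constant, no doubling condition is needed, and factor $2$ is achievable in polynomial time (Theorem 4.4(a)).
* If $\xi\ge n^{\Omega(1)}$ and $L\sqrt q/K\to\infty$, no estimator achieves any constant factor (Theorem 3.5). This is our main construction.
* If $L\le cK/(\Lambda\sqrt q)$, factor $5$ is achievable for every $\xi$, though not efficiently (Theorem 4.4(b)). The loss $\Lambda$ is at most logarithmic. It is a constant when, for example, $K$ is polylogarithmic or $q$ is polynomially small.
* If $\xi\ge n^{\Omega(1)}$ and $L\ge CK/q$, the factor is $\Omega(\sqrt\xi)$ (Theorem 3.4).

Thus when $K=\Theta(1)$ and $\xi\ge n^{\Omega(1)}$, the condition $L=O(1/\sqrt q)$ is necessary for every method. At higher density it can be relaxed by a factor $K/\Lambda$, and by no more than a factor of order $K$.

**Remarks and discussion.** The closest work after [1] is by Kahle, Tian and Wang [2]. They filter by edge clique numbers and obtain factor $3$ for a much wider range of $q$. They also assume that all balls of radius $r/2$ have comparable mass, and their constants depend on that ratio and on $L$. Abraham, Chechik, Kempe and Slivkins [4] likewise assume near-uniform density, in a different small-world model. Thresholds for a hidden ring with uniformly spread nodes are studied in [5, 6, 7].

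For general metric measure spaces, Huang, Jiradilok and Mossel [3] give matching upper and lower bounds for denoising distances under a lower mass condition; see also [8]. Their link function is bi-Lipschitz near zero, which excludes the step function of the present model. We know of no earlier lower bound in terms of $L$.

Several of our tools have precedents. The ball around the midpoint of an edge is used as in [1]. Centered common-neighbor counts are standard; compare [5, 6]. An exhaustive search for dense sets, followed by cleaning on fresh vertices, is used in [3]. The twin legs in our examples resemble the duplicated caps discussed there.

## 2 Model for perturbed network

We rescale so that $r=1$. We write $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed balls.

**Definition 2.1.** The class $\mathcal M(s,L)$ consists of the compact geodesic spaces $(X,d)$ with a probability measure $\mu$ such that, for all $x\in X$ and $\rho>0$,
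$$\mu(B(x,2\rho))\le L\,\mu(B(x,\rho))\qquad\text{and}\qquad \mu(B(x,1/2))\ge s .$$

The doubling inequality passes to closed balls by taking limits. We use the measure $\nu=n\mu$, which gives expected numbers of sample points.

**Network model.** The vertex set $V$ consists of $n$ labeled i.i.d. samples from $\mu$. Write $x\sim y$ if $d(x,y)\le1$. The *true graph* $G^*$ joins $u$ and $v$ when $u\sim v$, and $d^*$ is its shortest path metric. The *observed graph* $\widehat G$ contains each edge of $G^*$ with probability $1-p$ and each other pair with probability $q$, independently. Its adjacency matrix is $A$.

Throughout, $0\le p\le 1/4$ and $0<q\le1/8$. We put
$$k=sn,\qquad K=\frac{k}{\ln n},\qquad \xi=\frac{q}{Ks}=\frac{qn\ln n}{k^2},\qquad \Lambda=1+\frac{(\ln K)^2}{\ln n\,\ln(1/q)} .$$
We assume $K\ge12$, which is implied by Assumption-R of [1]. Since $K\le n$, we have $\Lambda\le1+\ln K$.

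**Problem statement and main results.** An *estimator* is a possibly randomized map from $\widehat G$ to a function $\hat d$ on pairs of vertices. It returns an *$M$-approximation* if $d^*/M\le\hat d\le Md^*$ on all pairs. In the lower bounds the estimator may depend on $X,\mu,p,q$, and $\hat d$ need not be a metric.

Section 3 gives the two examples, and Section 4 gives the recovery procedure. Theorem 5.1 combines them.

## 3 Obstructions to recovering the shortest path metric of $G^*$

Suppose a vertex has $k$ true neighbors inside a cluster of $N$ vertices that otherwise look alike. Inserted edges can mask these neighbors once $k^2\lesssim qN\ln n$. We want this vertex to reach its neighbors through a region that contains no other sample point, so that region should have mass $O(\ln n)$. Two doublings of the radius allow a cluster of mass $N\approx L^2\ln n$ nearby. Comparing the two values of $N$ gives $L\approx K/\sqrt q$.

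Both examples are finite metric graphs with their path metric, so they are compact and geodesic. The measure $\nu$ has a piecewise constant density $f$ with respect to length.

Each example contains a path of length $\ell\ge2$, called the *trunk*. A *fork* at a trunk point $o$ consists of two edges of length $0.45$ attached at $o$, called its *legs*. The last $0.05$ of one leg is the *port*, and the last $0.05$ of the other is the *hub*. The far end of the port is its *tip*. The *twin* $\bar x$ of a port point $x$ is the hub point at the same distance from $o$.

The first lemma shows that the density can vary by a factor $\lambda^2$ while the doubling constant is only proportional to $\lambda$.

**Lemma 3.1.** *Let $f_0\le f_1\le f_2$, with $f_1/f_0\le\lambda$ and $f_2/f_1\le\lambda$. Suppose $f=f_2$ on the hubs and $f_0\le f\le f_1$ elsewhere. Let $X^+$ be the closure of $\{f\ge f_1\}$. Assume, for all $\rho>0$:*

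* *(D1) $\operatorname{len}B(y,\rho)\le a\min(\rho,\ell)$ for all $y\in X$;*
* *(D2) $\operatorname{len}(B(y,\rho)\cap X^+)\ge\min(\rho,\ell)/100$ for all $y\in X^+$;*
* *(D3) $d(y,X^+)\le0.47\,d(y,\text{hubs})$ for all $y\in X$.*

*Then $\nu$ is $4000a\lambda$-doubling.*

*Proof.* Let $\rho'=\min(\rho,\ell)$. Every $y$ starts a simple path of length at least $\ell/2$: go to the trunk, and follow it to the farther end. Hence $\nu(B(y,\rho))\ge f_0\rho'/2$. If $B(y,2\rho)$ misses the hubs, its mass is at most $2af_1\rho'$, and we are done.

Otherwise its mass is at most $2af_2\rho'$. By (D3), $B(y,\rho)$ contains $B(y',0.06\rho)$ for some $y'\in X^+$. By (D2), this ball has mass at least $0.0006f_1\rho'$. ∎

Next we isolate the structure that hides one bit from the observer. Fix $\varepsilon\in(0,1)$.

**Definition 3.2 (Switch).** A *switch* consists of a union $P$ of ports, the union $H$ of their twin hubs, and a set $\Omega$ disjoint from both. The density is a constant $f_P\le f_2$ on $P$, and it is $f_0$ on $\Omega$. The set $\Omega$ contains two disjoint segments $I_0,I_1$ of length $0.01$, matched by an isometry $y_0\leftrightarrow y_1$. For all $x\in P$ and all matched $y_0,y_1$ we require:

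* (S1) if $w\notin\Omega$, then $x\sim w\iff\bar x\sim w$;
* (S2) if $w\notin\Omega\cup P$, then $y_0\sim w\iff y_1\sim w$;
* (S3) if $y_0\sim\bar x$, then $y_0\sim x$ and $y_1\sim x$;
* (S4) $\nu(\Omega)\le\varepsilon\ln n$, $\ \nu(H)\ge100\ln n$, and $\operatorname{len}(P)f_P^2/f_2\le\varepsilon q\ln n$.

A switch is *armed* if $\Omega$ contains exactly one vertex $u$, and $u\in I_0\cup I_1$. Its *state* is then the $\theta\in\{0,1\}$ with $u\in I_\theta$.

We give the observer some side information $\mathcal F$. It reveals the positions of all vertices, with two exceptions in each armed switch. For $u$ it reveals only the matched pair $\{y_0,y_1\}$. For each vertex in $P\cup H$ it reveals only the twin pair $\{x,\bar x\}$.

**Lemma 3.3.** *Suppose $X$ contains $g$ switches whose regions $\Omega\cup P\cup H$ are disjoint. Given $\mathcal F$ and $\widehat G$, any procedure guesses the states of all armed switches with probability at most*
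$$\exp\left(-gf_0n^{-22\varepsilon}/400\right)+n^{-10}.$$

*Proof.* Let $N_j$ be the $\nu$-mass of the $j$th region, and let $n_j$ be its number of vertices. By (S4), $100\ln n\le N_j\le3\nu(H_j)$. By Chernoff bounds, all $n_j$ lie in $[N_j/2,2N_j]$ with probability at least $1-n^{-10}$.

Condition on an assignment of vertices to regions with this property. The switches are then armed independently. The $j$th is armed with probability
$$n_j\,\frac{0.02f_0}{N_j}\Big(1-\frac{\nu(\Omega_j)}{N_j}\Big)^{n_j-1}\ge0.01f_0\,n^{-4\varepsilon},\tag{1}$$
where we used $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

Now condition on $\mathcal F$. Being armed does not depend on the choices within matched or twin pairs, so the hidden choices are independent. Each state is uniform. Each hidden vertex of $P\cup H$ lies in $P$ with probability $\pi=f_P/(f_P+f_2)\le1/2$.

By (S1) and (S2), $\mathcal F$ determines $G^*$ except on pairs $(u,v)$ where $u$ is the vertex in $\Omega$ of an armed switch and $v$ lies in $P\cup H$ of the same switch. Consider such a pair, with $v\in\{x,\bar x\}$.

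* If $y_0\sim\bar x$, then by (S2) and (S3) the pair is a true edge in all four cases.
* Otherwise, in state $\theta$, the entry $A_{uv}$ is Bernoulli with parameter $q+(1-p-q)\pi\,\mathbf 1[y_\theta\sim x]$.

Given the states, these entries are independent, since each involves a different $v$. In the second case the two parameters $\beta_0,\beta_1$ lie in $[q,5/8]$ and differ by at most $\pi$. Their Kullback–Leibler divergence is at most $(\beta_0-\beta_1)^2/(\beta_1(1-\beta_1))\le3\pi^2/q$. So the divergence between the two states of switch $j$ is at most
$$\frac{3n_j\pi^2}{q}\le\frac{18\operatorname{len}(P)f_2}{q}\Big(\frac{f_P}{f_2}\Big)^2\le18\varepsilon\ln n .$$

The Bretagnolle–Huber inequality [9, Lemma 2.6] states that $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. Hence the optimal guess of one state errs with probability at least $n^{-18\varepsilon}/4$.

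Given $\mathcal F$, the armed switches are independent testing problems. All are therefore solved with probability at most $(1-n^{-18\varepsilon}/4)^{\#\text{armed}}$. Averaging with (1) proves the lemma. ∎

### 3.1 Misplaced vertices

We begin with the simpler example. Here the state of a switch tells in which of two distant places a vertex lies.

**Theorem 3.4.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$, $\xi\ge C$ and $L\ge CK/q$, then $\mathcal M(s,L)$ contains a metric tree on which every estimator returns a $\sqrt{\xi/C}$-approximation with probability at most $\exp(-\xi/(Cn^\delta))+n^{-9}$.*

*Proof.* Put $\varepsilon=\delta/22$ and
$$f_0=\frac\varepsilon3\ln n,\quad f_1=20k,\quad\lambda=\frac{60K}{\varepsilon q},\quad f_2=\lambda f_1,\quad g=\Big\lfloor\frac n{7f_2}\Big\rfloor=\Big\lfloor\frac{\varepsilon\xi}{8400}\Big\rfloor\ge1 .$$

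*The space.* On the trunk $[0,4g]$, place forks at $1,3,\dots,4g-1$. Attach to each tip a pendant edge of length $0.45$, called a *whisker*. The *thin part* of the fork at $o$ consists of its whisker, the rest of the leg that carries its port, and $\bar B(o,0.11)$. It has length $1.18$.

Let $f=f_0$ on thin parts, $f=f_2$ on hubs, and $f=f_1$ elsewhere, including the ports. The total length is $6.7g$, so the total mass is at most $n$. Prolong the trunk, with density $f_1$, until the mass is exactly $n$.

*Mass and doubling.* Every point is within $0.45$ of $X^+$, and each component of $X^+$ is a segment of length at least $0.05$. So each ball of radius $1/2$ has $\nu$-mass at least $0.05f_1=k$.

Condition (D1) holds with $a=O(1)$. For $\rho\le5$, condition (D2) follows from the lengths of the components. For $\rho>5$, the ball contains a trunk interval of length at least $0.9\min(\rho,\ell)$, and at least half of this interval lies in $X^+$.

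For (D3), we bound $d(y,X^+)/d(y,\text{hubs})$ on a thin part.

* On the whisker it is at most $0.45/1.3$.
* On the port's leg, at distance $x$ from $o$, it is $\min(0.4-x,\,0.11+x)/(0.4+x)\le0.255/0.545$.
* Elsewhere it is at most $0.11/0.29$.

All three values are below $0.47$. By Lemma 3.1, the doubling constant is $O(\lambda)$, which is at most $L$ for large $C$.

*Switches.* The $j$th switch uses forks $j$ and $j+g$. Its set $\Omega$ is the union of their thin parts. The segments $I_0$ and $I_1$ are the last $0.01$ of the first and second whisker.

Twins are equidistant from every point off their fork and whisker, and they are within $0.9$ of every point of their fork. This gives (S1). All points within distance $1$ of $I_0\cup I_1$ lie in $\Omega\cup P$, which gives (S2) and (S3). Condition (S4) follows from the choice of constants; in particular $\operatorname{len}(P)f_1^2/f_2=\varepsilon q\ln n/30$.

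*Distances.* With probability at least $1-n^{-11}$, every port contains a vertex. For an armed switch, let $b$ be the first vertex in the port or hub of its second fork. Both $u$ and $b$ are determined by $\mathcal F$.

In state $1$ we have $d^*(u,b)\le2$, through a port vertex. In state $0$ we have $d^*(u,b)\ge d(u,b)>2g$. So a $\sqrt g$-approximation reveals all the states, and Lemma 3.3 finishes the proof. ∎

### 3.2 Hidden short-cuts

To reach $L\approx K/\sqrt q$, we let the observer know roughly where $u$ is. What we hide is whether $u$ is a short-cut. The difficulty is that the space is geodesic, so there must be mass $s$ within distance $1/2$ of every point along the short-cut. A comb supplies this mass from a row of ports without creating any new edge between them.

**Theorem 3.5.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$ and $M\ge1$, and suppose*
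$$L\ge CM^6K/\sqrt q\qquad\text{and}\qquad\xi\ge CM^{10}.$$
*Then $\mathcal M(s,L)$ contains a finite metric graph on which every estimator returns an $M$-approximation with probability at most $\exp(-\xi/(CM^{10}n^\delta))+n^{-9}$.*

*Proof.* Put $\varepsilon=\delta/22$, $m=\lceil21M^2\rceil$, $\eta=1/(300m)$, and
$$f_0=\frac{\varepsilon\ln n}m,\quad f_P=\frac k\eta,\quad f_1=\frac{f_P}{\sqrt q},\quad\lambda=\frac{f_1}{f_0}=\frac{300m^2K}{\varepsilon\sqrt q},\quad f_2=\lambda f_1 .$$

*The space.* A *block* is built as follows.

1. Take a trunk segment $[-1,\,m/10+1]$ with a fork at $i/10$ for each $i=0,\dots,m$. Let $e_i$ be the tip of the $i$th port.
2. Take a new segment of length $6\eta m=0.02$, the *spine*, with marked points $z_0,\dots,z_m$ at spacing $6\eta$. Join $z_i$ to $e_i$ by a *tooth* of length $1/2-4\eta$. The spine and teeth form the *comb*.
3. Attach a pendant edge of length $0.04$ at $e_0$, the *stub*.

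Let $\Omega$ be the comb together with the stub, excluding the points $e_i$. Let $P$ and $H$ be the unions of the block's ports and hubs. Set $f=f_0$ on $\Omega$, $f=f_P$ on $P$, $f=f_2$ on $H$, and $f=f_1$ elsewhere.

A block has total length at most $2m$. Concatenate
$$g=\Big\lfloor\frac n{2mf_2}\Big\rfloor=\Big\lfloor\frac{\varepsilon\xi}{180000\,m^4}\Big\rfloor\ge1$$
blocks along their trunks. Prolong the trunk, with density $f_1$, until the total mass is $n$.

*Mass.* The last $\eta$ of each port has $\nu$-mass $k$. Every spine point is within $3\eta$ of some $z_i$, so every point of $\Omega$ is within $1/2-\eta$ of a tip. Its ball of radius $1/2$ therefore has mass at least $k$. Any other ball of radius $1/2$ contains a path of length $0.4$ with density at least $f_P$, which is more than enough.

*Doubling.* A ball of radius $\rho\le1$ meets $O(m)$ edges, each in length at most $4\rho$. Crossing a block takes length at least $2$, so a ball of radius $\rho\ge1$ meets $O(\rho)$ blocks. The total length of $X$ is $O(\ell)$. Hence (D1) holds with $a=O(m)$.

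The set $X^+$ is a tree containing the trunk, which gives (D2).

If $y\notin X^+$, then $h=d(y,X^+)\le0.55$. After a path from $y$ first reaches $X^+$, it must still traverse the inner $0.4$ of two legs to reach a hub. So $d(y,\text{hubs})\ge h+0.8$, and (D3) follows from $0.55/1.35<0.47$.

By Lemma 3.1, the doubling constant is $O(m\lambda)=O(M^6K/(\varepsilon\sqrt q))$. This is at most $L$ for large $C$.

*The comb creates no edges by itself.* Fix a block, and let $d_0$ be the path metric of $X$ with that block's comb removed. We claim that
$$w\sim w'\iff d_0(w,w')\le1\qquad\text{for all }w,w'\in(X\setminus\Omega)\cup I_0,\tag{2}$$
where $I_0$ is the part of the stub at distance between $0.03$ and $0.04$ from $e_0$.

Indeed, the path through the comb from $e_i$ to $e_j$ has length $1-8\eta+6\eta|i-j|$. This exceeds $1$ if $|i-j|\ge2$, and it equals $1-2\eta$ if $|i-j|=1$. Since $2\eta<0.03$, a shortest path of length at most $1$ that uses the comb has its endpoints in two consecutive ports. These endpoints satisfy $d_0\le0.45+0.1+0.45=1$, proving (2).

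*Each block is a switch.* For $y\in[0.03,0.04]$, let $y_0$ and $y_1$ be the points at distance $y$ from $e_0$ on the stub and on tooth $0$, respectively. The points $y_1$ form $I_1$.

Condition (S1) holds for $d_0$ by the symmetry of a fork, and so it holds for $d$ by (2).

For $i\ge1$, the path through the comb from $y_1$ to $e_i$ has length
$$1-8\eta+6\eta i-y\ \in\ (0.95,\,0.99).\tag{3}$$
So a path of length at most $1$ from $y_1$ that first leaves the comb at such an $e_i$ ends in $\Omega\cup P$. Paths that leave through $e_0$ have the same lengths from $y_1$ as from $y_0$. This gives (S2).

For $x\in P$ we have $d(y_1,x)\le d(y_0,x)\le d_0(y_0,\bar x)$. Together with (2), this gives (S3).

Finally, $\operatorname{len}(\Omega)\le m$ and $\nu(H)\ge f_P$. Also $\operatorname{len}(P)f_P^2/f_2=0.05(m+1)qf_0\le\varepsilon q\ln n$. This gives (S4).

*Distances.* With probability at least $1-n^{-11}$, the last $\eta$ of port $m$ contains a vertex in every block. For an armed block, let $b$ be the first vertex in the port or hub of fork $m$. It is determined by $\mathcal F$.

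In state $1$, (3) shows that $u$ is adjacent to a vertex of port $m$, so $d^*(u,b)\le2$. In state $0$, every edge of $G^*$ has $d_0$-length at most $1$ by (2), so
$$d^*(u,b)\ge d_0(u,b)\ge m/10>2M^2 .$$
Thus an $M$-approximation reveals every state, according to whether $\hat d(u,b)\le2M$. Since $gf_0/400\ge\xi/(CM^{10})$ for large $C$, Lemma 3.3 finishes the proof. ∎

**Discussion on the bounds of parameters.** Neither example needs deletions, since $p=0$ is allowed. For fixed $M$, length measure on either space has a bounded doubling constant. The obstruction therefore comes from uneven density rather than from high dimension.

For fixed $K$ and $q$, Theorem 3.4 applies with constant $L$ and gives the factor $\Omega(s^{-1/2})=\Omega(\sqrt{n/\ln n})$. For connected $G^*$ no larger order is possible. Alternate vertices of a shortest path have disjoint balls of radius $1/2$, so the diameter is at most $2/s$. Hence the constant guess $\sqrt{2/s}$ is already a $\sqrt{2/s}$-approximation.

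## 4 Recovering the shortest path metric of $G^*$

We now show that Theorem 3.5 has the right order, up to the factor $\Lambda$. In this section $K\ge1/c$ for a small absolute constant $c$, so $n$ is large. Put $t=\lceil100\ln n\rceil$ and $\kappa=100t$, so that $\kappa\le k$.

### 4.1 Testing one pair

Let $E>0$ and $S\subseteq V\setminus\{u,v\}$. We say that $S$ *certifies* the pair $(u,v)$ if
$$\sum_{x\in S}(A_{ux}-q)(A_{vx}-q)\ >\ 2\sqrt{q|S|E}+E .$$

**Lemma 4.1.** *Condition on the positions. Let $S$ be chosen independently of the edges at $u$ and $v$, and let it contain $\gamma$ common true neighbors of $u$ and $v$.*

1. *If $\gamma=0$, then $S$ certifies $(u,v)$ with probability at most $e^{-E}$.*
2. *If $\gamma\ge16\sqrt{q|S|E}+26E$, then it does so with probability at least $1-2e^{-E}$.*

*Proof.* Let $h=2\sqrt{q|S|E}+E$. The terms are independent, and each lies in an interval of length at most $1$ inside $[-1,1]$.

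If $x$ is not a common true neighbor, its term has mean $0$ and variance at most $q$. By Bernstein's inequality, the sum of these terms exceeds $h$ with probability at most $e^{-E}$. It falls below $-h$ with at most the same probability.

The other $\gamma$ terms have mean $(1-p-q)^2\ge25/64$. By Hoeffding's inequality, their sum is at least $\gamma/4$ with probability at least $1-e^{-\gamma/26}$. In case 2 we have $\gamma/4>2h$ and $\gamma/26\ge E$. ∎

### 4.2 Finding the test sets

When $\xi$ is large, the choice $S=V\setminus\{u,v\}$ is too noisy. We need sets that are not much larger than a ball around the pair.

For $z\in X$, let $\rho(z)$ be the least $\rho\ge1/3$ with $\nu(\bar B(z,\rho))\ge\kappa$. Since $\kappa\le k$, we have $\rho(z)\le1/2$.

Fix a measurable choice of geodesics. For each true edge $uv$, let $z_u,z_0,z_v$ be the points one third, one half and two thirds of the way from $u$ to $v$. The *probes* of this edge are the four pairs
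$$(z_0,1/2),\qquad(z_u,\rho(z_u)),\qquad(z_0,\rho(z_0)),\qquad(z_v,\rho(z_v)).$$
A probe $(z,\rho)$ determines three balls:
$$Q=\bar B(z,\rho)\ \subseteq\ W=\bar B(z,1-\rho)\ \subseteq\ Z=\bar B(z,1+\rho).$$
We call $Q$ its *core*. Each point of $Q$ is within distance $1$ of all of $W$, and of nothing outside $Z$. Also $\nu(Q)\ge\kappa$ and $\nu(W)\ge k$.

Split $V$ by label into halves $V_1$ and $V_2$. We use two events.

**The event $\mathcal E_1$.** Consider the balls $Q,W,Z,\bar B(z,2)$ of all probes, and the balls $\bar B(w,1/2),\bar B(w,3/2)$ for $w\in V$. The event $\mathcal E_1$ says that each such ball $B$ contains between $0.4\nu(B)$ and $0.6\nu(B)$ vertices of each half. There are $O(n^2)$ balls. Each is determined by at most two sample points and has $\nu(B)\ge10^4\ln n$. By Chernoff bounds, $\mathcal E_1$ fails with probability at most $n^{-10}$.

**The event $\mathcal E_2$.** Call a pair of disjoint $t$-sets of vertices *dense* if the edge density of $\widehat G$ between them is at least $5/8$. The event $\mathcal E_2$ says that the density between any two disjoint $t$-sets is within $1/8$ of its expectation given the positions. By Hoeffding's inequality, it fails with probability at most $2n^{2t}e^{-t^2/32}\le n^{-10}$. On $\mathcal E_2$,
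$$\text{completely joined in }G^*\ \Longrightarrow\ \text{dense}\ \Longrightarrow\ \text{density at least }3/8\text{ in }G^*.\tag{4}$$

The next lemma finds rough versions of the balls. Put $R=\min(n,\,900t^2L^7)$.

**Lemma 4.2.** *Fix positions satisfying $\mathcal E_1$. Let $Y$ be $V_1$ or $V_2$ with at most two vertices removed. From $\widehat G[Y]$ one can compute a family $\mathcal U(Y)$ of at most $n^2$ subsets of $Y$ such that the following holds with probability at least $1-n^{-9}$. For every probe and each $B\in\{Q,W\}$, some $U\in\mathcal U(Y)$ satisfies*
$$|U\cap B|\ge\nu(B)/10\qquad\text{and}\qquad|U|\le R\,\nu(B).$$

*Proof.* We first estimate the degree $\deg(w)$ of each vertex in $G^*[Y]$. For a $t$-set $T\subseteq Y\setminus\{w\}$, let $S_{w,T}$ consist of the vertices of $Y\setminus(T\cup\{w\})$ with at least $t/2$ observed neighbors in $T$. Define
$$\varphi(w)=\max_T\Big[\sum_{x\in S_{w,T}}(A_{wx}-q)-t\sqrt{|S_{w,T}|}\Big].$$

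The set $S_{w,T}$ is independent of the entries $A_{wx}$ with $x\notin T$. Given this set, the sum has mean $1-p-q$ times the number of true neighbors of $w$ in it. By Hoeffding's inequality, all these sums are within $t\sqrt{|S_{w,T}|}$ of their means, except with probability $2n^{t+1}e^{-2t^2}$. On this event $\varphi(w)\le\deg(w)$.

For a converse bound, let $C_w=Y\cap\bar B(w,1/2)\setminus\{w\}$ and $Z_w=Y\cap\bar B(w,3/2)$. By $\mathcal E_1$ and doubling,
$$\deg(w)\le|Z_w|\le3L^2|C_w| .$$
Fix one $t$-set $T\subseteq C_w$ for each $w$. By Hoeffding's inequality, $C_w\setminus T\subseteq S_{w,T}\subseteq Z_w$ for all $w$, except with probability $n^2e^{-t/8}$. If $|C_w|\ge300t^2L^2$, it follows that
$$\varphi(w)\ge\tfrac58(|C_w|-t)-2t\sqrt{3L^2|C_w|}\ \ge\ |C_w|/3 .$$
Hence, for every $\Delta\ge1$,
$$\deg(w)\le\Delta\ \Longrightarrow\ \varphi(w)\le\Delta\ \Longrightarrow\ \deg(w)\le900t^2L^4\Delta.\tag{5}$$

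For $\Delta=1,\dots,n$, let $Y_\Delta=\{w\in Y:\varphi(w)\le\Delta\}$. Consider the graphs on $Y_\Delta$ that have density at least $3/8$ across every dense pair of subsets of $Y_\Delta$. Let $F_\Delta$ be one of smallest maximum degree. The family $\mathcal U(Y)$ consists of all vertex neighborhoods in all the graphs $F_\Delta$.

On $\mathcal E_2$, the graph $G^*[Y_\Delta]$ is a candidate, by (4). So (5) shows that $F_\Delta$ has maximum degree at most $900t^2L^4\Delta$.

Given a probe $(z,\rho)$, take $\Delta=|Y\cap\bar B(z,2)|\le L^3\nu(Q)$. Every vertex of $Y\cap W$ has degree at most $\Delta$, so it lies in $Y_\Delta$. Choose a $t$-set $T\subseteq Y\cap Q$. The set $B'=(Y\cap B)\setminus T$ has at least $\nu(B)/3\ge t$ vertices and is completely joined to $T$ in $G^*$.

By (4), every $t$-subset of $B'$ forms a dense pair with $T$. Averaging over these subsets, $F_\Delta$ has density at least $3/8$ between $T$ and $B'$. So the $F_\Delta$-neighborhood of some vertex of $T$ contains at least $\nu(B)/8$ vertices of $B$. Its size is at most $\min(n,900t^2L^7\nu(Q))\le R\nu(B)$. ∎

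We now remove the factor $R$ by using the edges between the two halves, which have not been inspected yet. Put
$$J=\Big\lceil\frac{6\ln R}{\ln(1/q)}\Big\rceil\le t,\qquad E=11\ln n+J\ln(20R).$$

**Local filtering.** For each pair $u,v$, do the following.

1. Let $Y_i=V_i\setminus\{u,v\}$, and compute $\mathcal U(Y_1)$ and $\mathcal U(Y_2)$.
2. From each $U_1\in\mathcal U(Y_1)$ with $|U_1|\ge J$, draw $\lceil n(20R)^J\rceil$ independent uniform $J$-subsets $T$.
3. For each drawn $T$ and each $U_2\in\mathcal U(Y_2)$, form the set $S$ of vertices in $U_2$ with at least $J/2$ observed neighbors in $T$.
4. Put $uv$ in the graph $G_1$ if one of these sets certifies $(u,v)$.

Call a probe *strong* if
$$\nu(W)\ge2000\big(\sqrt{qE\,\nu(Z)}+E\big).$$

**Lemma 4.3.** *Fix positions satisfying $\mathcal E_1$. With probability at least $1-n^{-3}$, every edge $uv$ of $G_1$ has $d^*(u,v)\le2$, and the vertices in the core of each strong probe form a clique of $G_1$.*

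*Proof.* Fix $u$ and $v$. The sets $S$ do not depend on the edges at $u$ or $v$, and there are at most $2n^5(20R)^J$ of them. If $u$ and $v$ have no common true neighbor, Lemma 4.1 shows that $uv\in G_1$ with probability at most $2n^{-6}$.

Suppose instead that $u$ and $v$ lie in the core of a strong probe. Fix one such probe, and write $b=\nu(W)$. Lemma 4.2 provides $U_1\in\mathcal U(Y_1)$ for $Q$ and $U_2\in\mathcal U(Y_2)$ for $W$. Since $|U_1\cap Q|\ge10t\ge2J$, a uniform $J$-subset of $U_1$ lies in $Q$ with probability at least $(20R)^{-J}$. So some drawn $T$ lies in $Q$, except with probability $e^{-n}$.

Condition on everything so far, and take the first such $T$. The vertices of $U_2$ enter the corresponding set $S$ independently.

* A vertex of $W$ enters with probability at least $1/2$, by Markov's inequality applied to its deleted edges to $T$.
* A vertex outside $Z$ enters with probability at most $(4q)^{J/2}\le q^{J/6}\le1/R$, because $q\le1/8$.

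By Chernoff bounds, $|S\cap W|\ge b/40$ and $|S\setminus Z|\le2b$, except with probability $n^{-10}$. Then $|S|\le3\nu(Z)$ by $\mathcal E_1$.

All vertices of $S\cap W$ are common true neighbors of $u$ and $v$. As the probe is strong, case 2 of Lemma 4.1 applies. A union bound over pairs completes the proof. ∎

### 4.3 Recovering the metric

An edge whose midpoint has little mass nearby will be certified directly. If instead there is much mass nearby, doubling forces many sample points to lie close to the geodesic. This rules out an empty comb, and it lets us route through those points.

Let $G_2$ be $G_1$ with the following extra edges. Join $x$ and $y$ if there is a dense pair $(T,T')$ with $T\subseteq N_{G_1}(x)$ and $T'\subseteq N_{G_1}(y)$.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, if $K\ge1/c$, each of the following holds on every space in $\mathcal M(s,L)$ with probability at least $1-n^{-2}$.*

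*(a) Suppose $\xi\le c$, with $L$ arbitrary. Let $G_0$ consist of the pairs $uv$ certified by $V\setminus\{u,v\}$ with $E=6\ln n$. Then $d^*/2\le d_{G_0}\le d^*$.*

*(b) If $L\le cK/(\Lambda\sqrt q)$, then $d^*/5\le d_{G_2}\le2d^*$.*

*(c) If $L\le c\sqrt{K/(\Lambda q)}$, then $d^*/2\le d_{G_1}\le d^*$.*

*Proof.* (a) On $\mathcal E_1$, the endpoints of a true edge have at least $k/2$ common true neighbors in $\bar B(z_0,1/2)$. Also $\sqrt{qnE}=k\sqrt{6\xi}$. For small $c$, Lemma 4.1 and a union bound show that $G_0$ contains $G^*$ and joins only pairs with $d^*\le2$. Doubling was not used.

For (b) and (c), assume $\mathcal E_1$, $\mathcal E_2$ and the conclusion of Lemma 4.3. Both hypotheses give $L\le K/\sqrt q$. We first show that
$$E=O(\Lambda\ln n).\tag{6}$$
Since $20\le R\le n$, we have $E\le13\ln n+12(\ln R)^2/\ln(1/q)$. If $\ln R\le7\ln(1/q)$, this is $O(\ln n)$. Otherwise the bound
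$$\ln R\le\ln(900t^2)+7\ln K+3.5\ln(1/q)$$
gives $\ln R=O(\ln\ln n+\ln K)$, and (6) follows again.

By (6), $E/\nu(W)=O((1+\ln K)/K)$, which is small. So a probe is strong as soon as $qE\nu(Z)/\nu(W)^2$ is below a small absolute constant.

(c) The probe $(z_0,1/2)$ has $\nu(Z)\le L^2\nu(W)$. The ratio above is therefore $O(qL^2\Lambda/K)=O(c^2)$, and the probe is strong. Its core contains both endpoints of the edge. Hence $G^*\subseteq G_1$, and (c) follows from Lemma 4.3.

(b) A probe is now strong in each of two cases:

* if $\nu(Z)\le L\nu(W)$, the ratio is $O(qL\Lambda/K)=O(c)$;
* if $\nu(Z)\le L^2\kappa$, the ratio is $O(qL^2\Lambda/K^2)=O(c^2)$.

Every probe of the form $(z,\rho(z))$ falls under one of these cases. If $\rho(z)=1/3$, then $W$ and $Z$ have radii $2/3$ and $4/3$, so $\nu(Z)\le L\nu(W)$. If $\rho=\rho(z)>1/3$, then $1/3<(1+\rho)/4<\rho$. The minimality of $\rho$ then gives
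$$\nu(Z)\le L^2\,\nu\big(\bar B(z,(1+\rho)/4)\big)<L^2\kappa .$$

Let $uv$ be a true edge. If $\nu(\bar B(z_0,3/2))\le L^2\kappa$, then $(z_0,1/2)$ is strong, so $uv\in G_1$.

Otherwise $\nu(\bar B(z_0,3/2))>L^2\kappa$. This ball is contained in both $\bar B(z_u,5/3)$ and $\bar B(z_v,5/3)$. Applying the doubling inequality twice gives
$$\rho(z_0)\le3/8,\qquad\rho(z_u)\le5/12,\qquad\rho(z_v)\le5/12 .$$
Let $Q_0,Q_u,Q_v$ be the corresponding cores. Each is a clique of $G_1$ with at least $80t$ vertices. Moreover $u\in Q_u$ and $v\in Q_v$, since their radii are at least $1/3$. Because
$$\frac5{12}+\frac16+\frac38<1,$$
the core $Q_0$ is completely joined in $G^*$ to both $Q_u$ and $Q_v$.

Pick a vertex $w\in Q_0\setminus\{u,v\}$, and disjoint $t$-sets $T\subseteq Q_u\setminus\{u\}$ and $T'\subseteq Q_0\setminus\{w\}$. By (4) they form a dense pair, so $uw\in G_2$. In the same way $wv\in G_2$. Hence $d_{G_2}\le2d^*$.

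Conversely, by (4) every dense pair is joined by at least one true edge. So each edge $xy$ of $G_2$ has $d^*(x,y)\le2+1+2$, which gives $d^*\le5d_{G_2}$. ∎

## 5 Combined result

**Theorem 5.1.** *Fix $\alpha\in(0,1)$, and let $c$ be the constant of Theorem 4.4. Let $s,L,p,q$ depend on $n$, with $p\le1/4$, $0<q\le1/8$, $K\ge1/c$ and $\xi\ge n^\alpha$.*

1. *If $L\le cK/(\Lambda\sqrt q)$, an estimator that knows only $q$ and $L$ returns a $5$-approximation of $d^*$ with probability at least $1-n^{-2}$ on every space in $\mathcal M(s,L)$.*
2. *If $L\sqrt q/K\to\infty$, there are factors $M_n\to\infty$ and spaces in $\mathcal M(s,L)$ on which every estimator returns an $M_n$-approximation with probability $O(n^{-9})$.*

*In particular, if $K\le e^{O(\sqrt{\ln n})}$ or $q\le K^{-\Omega(1)}$, the critical doubling constant for constant-factor recovery has order*
$$\frac K{\sqrt q}=\frac{sn}{\sqrt q\,\ln n}.$$

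*Proof.* Part 1 is Theorem 4.4(b). For part 2, apply Theorem 3.5 with $\delta=\alpha/2$ and
$$M_n=\min\Big\{\big(L\sqrt q/(CK)\big)^{1/6},\ n^{\alpha/40}\Big\}.$$
The success probability is at most $\exp(-n^{\alpha/4}/C)+n^{-9}$. In both cases of the last statement, $\Lambda=O(1)$. ∎

Some condition on $\xi$ is needed in part 2, by Theorem 4.4(a). If we assume only that $\xi\to\infty$ and $L\sqrt q/K\to\infty$, Theorem 3.5 still excludes every fixed factor with success probability $1-n^{-\Omega(1)}$. This is the level of confidence obtained in [1].

## 6 Concluding remarks

When insertions are frequent enough, the doubling constant limits every recovery method, and the limit is $K/\sqrt q$ up to the factor $\Lambda$. When $K$ is a large constant, the picture is simple. Factor $2$ is achievable for $L$ below a small multiple of $1/\sqrt q$. For $\xi\ge n^{\Omega(1)}$, no constant factor is achievable once $L\sqrt q\to\infty$.

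Several questions remain open. We do not know whether $\Lambda$ can always be removed. We have not determined the best constant factor for $L$ between $\sqrt{K/q}$ and $K/\sqrt q$, nor the exact growth of the factor between $K/\sqrt q$ and $K/q$. Finally, local filtering uses exhaustive search, and it would be interesting to know how much of its range can be reached in polynomial time.

## References

[1] S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang. A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475, 2017.

[2] M. Kahle, M. Tian and Y. Wang. Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383, 2018.

[3] H. Huang, P. Jiradilok and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

[4] I. Abraham, S. Chechik, D. Kempe and A. Slivkins. Low-distortion inference of latent similarities from a multiplex social network. arXiv:1202.0922, 2012.

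[5] T. Cai, T. Liang and A. Rakhlin. On detection and structural reconstruction of small-world random networks. *IEEE Transactions on Network Science and Engineering*, 2017.

[6] C. Mao, A. S. Wein and S. Zhang. Detection-recovery gap for planted dense cycles, arXiv:2302.06737, 2023; and Information-theoretic thresholds for planted dense cycles, arXiv:2402.00305, 2024.

[7] J. Ding, Y. Wu, J. Xu and D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004, 2019.

[8] C. Fefferman, J. Marty and K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025, 2025.

[9] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
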